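# The Limits of Nearly Sharp Confounding-Robust Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a policy learned from confounded data can approach the best policy that the marginal sensitivity model allows. Kallus and Zhou obtain a root-$n$ guarantee, with no outcome model, for a relaxation of the worst-case regret. We ask instead for a policy that, under confounding of level $\Gamma$, matches the best exact worst-case guarantee available at a larger level $\Gamma'$. Without smoothness this is impossible for every $\Gamma'$. With $d$ covariates, integrated smoothness $s\le1$ and a bounded number of candidate policies, the minimax shortfall has order
$$n^{-1/2}+n^{-ks/(s+(k-1)d)},$$
where $k$ is the least degree of a polynomial lying between two piecewise-linear functions determined by $\Gamma$ and $\Gamma'$. The exponent is thus a step function of the sensitivity parameters, and our bounds match everywhere except at its jumps. The optimal learner compares outcomes in matched tuples of at most $k$ units. Pairs can suffice only if $\Gamma$ is below the golden ratio. When $s<d/2$, every bound built from fitted conditional quantiles is polynomially slower.

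## 1 Introduction

A treatment rule learned from observational records can do harm if the recorded treatments depended on unrecorded factors. Kallus and Zhou (2018, 2021) proposed to limit such confounding by an odds ratio $\Gamma$ and to minimize the worst-case regret against a baseline, such as the standard of care. With known nominal propensities, their learner comes within $O(n^{-1/2})$ of the optimum of their criterion. It needs no model for the outcomes.

That criterion is a relaxation. It admits weights that no distribution consistent with the data can produce (Dorn and Guo, 2023), so it may retain the baseline when a safe improvement exists. Later methods target the exact, or *sharp*, worst case. They first fit conditional quantiles of the outcome, and their accuracy depends on that fit.

How much of this conservatism can be removed at a given sample size? A natural scale on which to measure it is $\Gamma$ itself. Its value is a judgment, and Kallus and Zhou recommend calibration plots in which a policy trained at $\Gamma$ is assessed at other levels $\Gamma'$. We turn this comparison into a requirement: the sharp regret of the learned policy at level $\Gamma$ should be nearly as small as the best sharp regret at level $\Gamma'>\Gamma$.

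We determine the minimax rate for this requirement. It is governed by an integer $k$, the least degree of a polynomial that separates the two sensitivity bounds. If no polynomial of degree below $k$ separates them, there are harmful and beneficial treatments that look identical until $k$ units with nearly equal covariates have been observed. If a polynomial of degree $k$ separates them strictly, such tuples are enough, and there is no need to learn a quantile function.

For example, take three covariates and outcome distributions of bounded variation. Accuracy $n^{-1/2}$ is attainable for a suitable $\Gamma'$ if $\Gamma<(1+\sqrt5)/2$ and the covariates are close enough to uniform. It is unattainable for every $\Gamma'$ if $\Gamma\ge(1+\sqrt5)/2$. Bounds based on fitted quantiles do no better than $n^{-1/3}$ in either case.

## 2 Problem Statement and Preliminaries

We observe $n$ independent copies of $(X,T,Y)$, with treatment $T\in\{0,\dots,m-1\}$, $m\ge2$, and loss $Y=Y(T)$. The nominal and true propensities are
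$$\tilde e_t(x)=\mathbb P(T=t\mid X=x),\qquad e_t(x,y)=\mathbb P(T=t\mid X=x,Y(t)=y).$$
The marginal sensitivity model at level $\Gamma$ (Tan, 2006) requires their odds ratio to lie in $[\Gamma^{-1},\Gamma]$ for every $t$.

A policy assigns treatment $t$ with probability $\pi(t\mid x)$. Its regret against a baseline $\pi_0$ is
$$R(\pi)=\mathbb E\sum_t\{\pi(t\mid X)-\pi_0(t\mid X)\}Y(t).$$
The *sharp regret* $\overline R_\Gamma(\pi)$ is the supremum of $R(\pi)$ over all laws that satisfy the model and induce the observed law $P$. Write $u_t(x,y)=\mathbb P(Y>y\mid X=x,T=t)$.

**Assumption 1 (Outcomes and overlap).** Outcomes lie in $[0,1]$. The nominal propensities are known and at least $\nu$, where $0<\nu\le1/m$.

**Assumption 2 (Covariates).** $X$ has an unknown density $f$ on $[0,1]^d$, with $\kappa^{-1}\le f\le\kappa$ for a known $\kappa>1$.

**Assumption 3 (Policies).** The baseline is deterministic and belongs to the policy class $\Pi$. The sets $\{(t,x):\pi(t\mid x)>\theta\}$, for $\pi\in\Pi$ and $\theta\in\mathbb R$, have VC dimension at most $v$, where $2\le v\le n$.

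**Assumption 4 (Integrated smoothness).** For given $s\in(0,1]$ and $L>0$, all $t$ and all $z\in\mathbb R^d$,
$$\int_{\{x:\ x,\,x+z\in[0,1]^d\}}\int_0^1|u_t(x+z,y)-u_t(x,y)|\,dy\,dx\le L\|z\|_\infty^s .$$

Assumption 3 is the VC-major condition of Kallus and Zhou. In Assumption 4 the inner integral is a Wasserstein distance. The condition allows discrete outcomes and jumps in $x$, and $s=1$ means bounded variation. Neither $f$ nor $\tilde e_t$ need be smooth. We take suprema over $\Pi$ to be measurable.

For $1<\Gamma\le\Gamma'<\infty$, define the *shortfall* of a policy and its minimax value by
$$\mathcal S(\pi)=\overline R_\Gamma(\pi)-\inf_{\pi'\in\Pi}\overline R_{\Gamma'}(\pi'),\qquad
\mathcal E_n(v)=\sup_{\Pi,\pi_0,\tilde e}\ \inf_{\hat\pi}\ \sup_P\ \mathbb E\,\mathcal S(\hat\pi)_+ .$$
The suprema are subject to Assumptions 1–4, and $\hat\pi$ ranges over possibly randomized learners with values in $\Pi$. Since $\pi_0\in\Pi$, a shortfall of at most $\epsilon$ implies harm of at most $\epsilon$.

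Positive constants $c,C,C_0$ depend only on $m,\nu,\kappa,d,s,L,\Gamma,\Gamma'$ and the integer $k$ below.

## 3 Related Work

**Policy learning and sensitivity analysis.** Under unconfoundedness the optimal rate is $\sqrt{v/n}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Dorn and Guo (2023) derived the sharp bounds for the marginal sensitivity model. Dorn, Guo and Kallus (2021) gave estimators that remain valid when the fitted quantiles are wrong. For continuous outcomes, these are efficient under density and rate conditions that include quantile error $o_P(n^{-1/4})$. Hess et al. (2026) developed efficient sharp policy learning along the same lines. These are the closest results to ours. To our knowledge, no earlier work gives minimax rates for the comparison of two sensitivity levels.

**Polynomial approximation and coincidences.** The duality between polynomial approximation and moment matching is due, in functional estimation, to Lepski, Nemirovski and Spokoiny (1999); see also Wu and Yang (2016). Lower bounds based on the absence of $k$-fold coincidences appear in Raskhodnikova et al. (2009) and Acharya et al. (2017). Robins et al. (2008) use pairs in small cubes for semiparametric estimation, and Lee and Barber (2021) use repeated covariates for distribution-free inference. Our quadratic case is a relative of the nearest-neighbor bound of Cover and Hart (1967). That an optimal risk can be easier to estimate than to attain was shown by Jiao et al. (2017) and Kong and Valiant (2018). Our concentration step uses offset symmetrization (Liang, Rakhlin and Sridharan, 2015). We borrow these tools. The new result is the exact dependence of the minimax exponent on the sensitivity parameters.

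## 4 Robust policy evaluation from matched tuples

### 4.1 The sharp regret

For $a,b\ge0$, let
$$\psi_\Gamma(a,b)=\min\{(\Gamma-1)a,\ (1-\Gamma^{-1})b\}.$$
Let $g_t^\pm(x)$ be the positive and negative parts of $\pi(t\mid x)-\pi_0(t\mid x)$, and let
$$R^{\rm nom}(\pi)=\mathbb E\big[\{\pi(T\mid X)-\pi_0(T\mid X)\}\,Y/\tilde e_T(X)\big].$$
We first restate the known sharp bounds in the form we need.

**Proposition 1 (after Dorn and Guo, 2023).** With $u_t=u_t(X,y)$,
$$\overline R_\Gamma(\pi)=R^{\rm nom}(\pi)+\sum_t\mathbb E\Big[(1-\tilde e_t(X))\int_0^1\big\{g_t^+(X)\psi_\Gamma(u_t,1-u_t)+g_t^-(X)\psi_\Gamma(1-u_t,u_t)\big\}dy\Big].\tag{1}$$
A single law in the sensitivity model attains this value for all policies at once.

The last statement means that our lower bounds also apply to actual regret.

### 4.2 The separating degree

Let $K=\{(a,b)\in\mathbb R_+^2:\kappa^{-1}\le a+b\le\kappa\}$. The coordinates represent the local densities of outcomes above and below a threshold.

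**Definition 1.** A polynomial $\Phi(a,b)$ is *separating* if $\psi_\Gamma\le\Phi\le\psi_{\Gamma'}$ on $K$. The *separating degree* $k(\Gamma,\Gamma')$ is the least total degree of such a polynomial, or $\infty$ if none exists. It also depends on $\kappa$. We call $\Gamma'$ *regular* if $k(\Gamma,\Gamma'')=k(\Gamma,\Gamma')$ for some $\Gamma''\in(\Gamma,\Gamma')$.

**Lemma 1.**

(i) Every separating polynomial is divisible by $ab$. Moreover, $k(\Gamma,\Gamma)=\infty$, and $2\le k(\Gamma,\Gamma')<\infty$ for $\Gamma'>\Gamma$.

(ii) If $\Gamma'$ is regular and $k=k(\Gamma,\Gamma')$, there are $\eta>0$ and $\Phi=\sum_{i,l\ge1,\ i+l\le k}\phi_{il}a^ib^l$ such that
$$\psi_\Gamma+\eta ab\le\Phi\le\psi_{\Gamma'}-\eta ab\quad\text{on }K.\tag{2}$$

(iii) If $k$ is an integer with $2\le k\le k(\Gamma,\Gamma')$, there are probability measures $\mu_0,\mu_1$ on $K$ that have the same moments of total degree at most $k-1$ and satisfy $\int\psi_\Gamma\,d\mu_0>\int\psi_{\Gamma'}\,d\mu_1$.

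The degree is integer-valued and nonincreasing in $\Gamma'$. Hence, for every $\epsilon>0$, all but finitely many $\Gamma'\ge\Gamma+\epsilon$ are regular.

### 4.3 The learner

Fix a regular $\Gamma'$ and a polynomial satisfying (2). Partition $[0,1]^d$ into $M=h^{-d}$ cubes $A_j$ of side $h$. We will take $M$ larger than $n$, so most cubes contain no data.

Draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n$, return $\pi_0$. Otherwise, do the following for each treatment $t$.

1. Among the first $n'$ units, keep each unit with $T=t$ independently with probability $\nu(1-\tilde e_t(X))/\tilde e_t(X)$.
2. Compute the known quantities $\omega_j=\int_{A_j}(1-\tilde e_t(x))\,dx$ and $\lambda_j=n\nu\omega_j/2$.
3. Let $N_j$ be the number of kept units in $A_j$, and let $Y_{j(1)}\le\dots\le Y_{j(N_j)}$ be their outcomes. For a function $g$, let $\hat g_j$ be its average over these units. Set
$$\hat G_t^+(g)=\sum_{j:\,2\le N_j\le k}\frac{\omega_j\hat g_j}{\lambda_j^{N_j}}\sum_{l=1}^{N_j-1}\phi_{N_j-l,\,l}\,(N_j-l)!\,l!\,\big(Y_{j(l+1)}-Y_{j(l)}\big).$$
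4. Define $\hat G_t^-$ in the same way, with $1-Y$ in place of $Y$.

Let $\hat R^{\rm nom}$ be the sample version of $R^{\rm nom}$. The learner $\hat\pi$ minimizes
$$\hat R(\pi)=\hat R^{\rm nom}(\pi)+\sum_t\{\hat G_t^+(g_t^+)+\hat G_t^-(g_t^-)\}$$
over $\Pi$, to within $1/n$. Because $\pi_0$ is deterministic, $\hat R$ is affine in the values $\pi(t\mid X_i)$, so this is one cost-sensitive classification problem. For $k=2$, the correction is a weighted sum of absolute outcome differences in matched pairs.

## 5 Analysis, improvement guarantees, and minimax optimality

### 5.1 Improvement guarantee

Measure variation within cubes by $\operatorname{osc}(g)=M\sum_j\int_{A_j}\int_{A_j}|g(x)-g(x')|\,dx\,dx'$, and put
$$\Delta_Y=\max_t\int_0^1\operatorname{osc}(u_t(\cdot,y))\,dy,\qquad \Delta_\pi=\max_t\operatorname{osc}\big(\pi(t\mid\cdot)-\pi_0(t\mid\cdot)\big).$$

**Theorem 2 (Improvement bound).** Suppose Assumptions 1–3 hold, $\Gamma'$ is regular, $k=k(\Gamma,\Gamma')$ and $M\ge C_0n$. With probability at least $1-\delta-e^{-n/6}$, every $\pi\in\Pi$ satisfies
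$$\overline R_\Gamma(\pi)-C\min\{\Delta_Y,\Delta_\pi\}-\varepsilon\ \le\ \hat R(\pi)\ \le\ \overline R_{\Gamma'}(\pi)+C\Delta_Y+\varepsilon,$$
where
$$\varepsilon=C\sqrt{\frac{v+\log(1/\delta)}{n}}+C\,\frac{M^{k-1}}{n^k}\Big\{v\log\frac{eM}{v}+\log\frac1\delta\Big\}.$$
If $|\Pi|\le2^v$, the factor $\log(eM/v)$ can be omitted.

The quantity $n^k/M^{k-1}$ is the order of the number of $k$-fold coincidences. The error is proportional to its reciprocal, rather than to the reciprocal of its square root, because the slack in (2) absorbs the fluctuations.

Safety does not depend on Assumption 4. Whenever $\hat R(\pi)+C\Delta_\pi+\varepsilon<0$, the theorem certifies that $\pi$ improves on the baseline, whatever the outcome distributions. With a constant baseline, deterministic linear rules and trees of fixed depth have $\Delta_\pi=O(h)$, since a hyperplane meets $O(h^{1-d})$ cubes. For these classes, requiring the certificate does not change the rate below.

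### 5.2 Lower bound

Write
$$\beta_k=\frac{s}{s+(k-1)d}.$$

**Theorem 3 (Lower bound).** Let $\Gamma'\ge\Gamma>1$, and let $k$ be an integer with $2\le k\le k(\Gamma,\Gamma')$. Then
$$\mathcal E_n(v)\ge c\Big\{\sqrt{v/n}+(v/n^k)^{\beta_k}\Big\}.$$
This holds already for classes of $2^v$ deterministic policies, the always-control baseline, and $\tilde e_t\equiv1/m$.

The same construction shows that the assumption-free form of Kallus and Zhou's optimality guarantee cannot extend to sharp regret, however much the benchmark is weakened.

**Corollary 4.** Drop Assumption 4, and let $\Pi$ consist of the baseline "always assign 0" and the policy "always assign 1". For every $\Gamma'\ge\Gamma>1$ there is $c>0$ such that, for every $n$, every learner has $\sup_P\mathbb E\,\mathcal S(\hat\pi)\ge c$. This includes learners that output policies outside $\Pi$.

### 5.3 Minimax optimality

**Theorem 5 (Minimax rate).** Let $\Gamma'$ be regular and $k=k(\Gamma,\Gamma')$. Then
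$$c\Big\{\sqrt{\frac vn}+\Big(\frac{v}{n^k}\Big)^{\beta_k}\Big\}\le\mathcal E_n(v)\le C\Big\{\sqrt{\frac vn}+\Big(\frac{v\log n}{n^k}\Big)^{\beta_k}\Big\}.$$
The learner of Section 4.3 attains the upper bound. For classes with $|\Pi|\le2^v$ the logarithm can be omitted, so the bounds match up to constants.

For a bounded number of policies, root-$n$ accuracy is therefore possible exactly when
$$s\ge\frac{k-1}{2k-1}\,d.$$
The threshold rises in steps from $d/3$ toward $d/2$ as $k$ grows.

### 5.4 Fitted quantiles

Let $\ell(z)=(\Gamma-1)z_++(1-\Gamma^{-1})(-z)_+$. For functions $q=(q_t)$, put
$$\overline R_\Gamma(\pi;q)=R^{\rm nom}(\pi)+\mathbb E\Big[\frac{1-\tilde e_T(X)}{\tilde e_T(X)}\big\{g_T^+(X)\ell(Y-q_T(X))+g_T^-(X)\ell(q_T(X)-Y)\big\}\Big].$$
This bounds $\overline R_\Gamma(\pi)$ from above, with equality at the appropriate conditional quantiles (Dorn, Guo and Kallus, 2021, Proposition 2). With known propensities, it is the quantity that their estimator targets once $q$ has been fitted.

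**Proposition 6.** Let $s<d$ and $\Gamma'\ge\Gamma>1$, and take the two-policy class of Corollary 4. For all large $n$, every procedure that returns a policy $\hat\pi$ and functions $\hat q$ satisfies, under Assumptions 1–4,
$$\sup_P\mathbb E\Big[\overline R_\Gamma(\hat\pi;\hat q)-\min_{\pi\in\Pi}\overline R_{\Gamma'}(\pi)\Big]\ge c\,n^{-s/d}.$$

Since $k\beta_k>s/d$ for every finite $k$, matched tuples certify improvement polynomially faster whenever $s<d/2$ and $\Gamma'>\Gamma$. This does not conflict with the efficiency theorems in Section 3, whose density and rate conditions are not implied by Assumption 4.

## 6 Practical Considerations in Calibrating the Two Levels

The separating degree tells the analyst what a given choice of $\Gamma'$ costs.

**Proposition 7.** Fix $\Gamma>1$.

(i) $k(\Gamma,\Gamma')=2$ if and only if $\kappa^2(\Gamma-\Gamma^{-1})\le1-1/\Gamma'$.

(ii) The smallest separating degree over all $\Gamma'>\Gamma$ and $\kappa>1$ is
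$$k_*(\Gamma)=2+\left\lfloor\frac{\operatorname{arsinh}\sqrt{\Gamma-1}}{\operatorname{arsinh}(1/\sqrt\Gamma)}\right\rfloor .$$

(iii) For fixed $\kappa$, $k(\Gamma,\Gamma')$ has order $1/(\Gamma'-\Gamma)$ as $\Gamma'\downarrow\Gamma$.

For instance, with nearly uniform covariates, pairs suffice to protect against $\Gamma=1.2$ while competing with $\Gamma'=1.6$. For large $\Gamma$, no choice of $\Gamma'$ avoids tuples of size about $\frac12\sqrt\Gamma\log\Gamma$. The table gives the exponent $k\beta_k$ for $s=1$.

| Method | Possible for some $\Gamma',\kappa$ when | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| $k=2$ | $\Gamma<(1+\sqrt5)/2$ | $1/2$ | $1/3$ | $2/11$ |
| $k=3$ | $\Gamma<2.87\ldots$ | $3/7$ | $3/11$ | $1/7$ |
| $k=4$ | $\Gamma<4.43\ldots$ | $2/5$ | $1/4$ | $4/31$ |
| Fitted quantiles, at best | any $\Gamma$ | $1/3$ | $1/5$ | $1/10$ |

## 7 Conclusion

The root-$n$ guarantee of confounding-robust policy improvement extends to the sharp regret only with enough smoothness, even against a benchmark at a larger sensitivity level. A polynomial separation problem determines how much smoothness is needed and what rate is possible with less.

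We have not determined the rate at the jumps of $k(\Gamma,\cdot)$, or whether the logarithm is needed for infinite classes. At a jump, Theorem 3 still applies, as does the upper bound for any smaller regular $\Gamma'$. Our lower bound uses integrated smoothness and need not hold for sup-norm Hölder classes. We have assumed known nominal propensities and have not optimized constants.

# Appendix

## A Proofs for the structure of the problem

### A.1 Proof of Proposition 1

By Bayes' rule, the model says that the law of $Y(t)$ given $X=x,T\ne t$ has a density in $[\Gamma^{-1},\Gamma]$ relative to its law given $X=x,T=t$. An event of probability $u$ under the latter therefore has probability at most
$$\min\{\Gamma u,\ 1-(1-u)/\Gamma\}=u+\psi_\Gamma(u,1-u)$$
under the former. Equality holds for all events $\{Y(t)>y\}$ at once if we give weight $\Gamma$ to the top $1/(1+\Gamma)$ of the mass and weight $\Gamma^{-1}$ to the rest, splitting an atom if needed. Integrating over $y$ gives the largest conditional mean. Reflection gives the smallest.

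Choose the largest mean where $\pi_0(t\mid x)=0$ and the smallest where $\pi_0(t\mid x)=1$. These choices are jointly realized by making the potential outcomes independent given $(X,T)$. They give (1) and do not depend on $\pi$. ∎

### A.2 Proof of Lemma 1

(i) A separating polynomial vanishes on a nondegenerate segment of each axis, so it is divisible by $ab$. It is nonzero, so its degree is at least 2. The function $\psi_\Gamma$ has a kink inside $K$, so $k(\Gamma,\Gamma)=\infty$. The function
$$\frac{\psi_\Gamma(a,b)}{ab}=\frac1{\max\{b/(\Gamma-1),\ a/(1-\Gamma^{-1})\}}\tag{3}$$
extends to a positive Lipschitz function on $K$, strictly increasing in $\Gamma$. For $\Gamma'>\Gamma$, Weierstrass' theorem gives a polynomial between the versions of (3) for $\Gamma$ and $\Gamma'$. Multiply it by $ab$.

(ii) Let $\Phi_0$ have degree $k$ and lie between $\psi_\Gamma$ and $\psi_{\Gamma''}$, where $\Gamma''<\Gamma'$. We have $\psi_{\Gamma''}\le\rho\,\psi_{\Gamma'}$ for some $\rho<1$. Thus $\Phi=\rho^{-1/2}\Phi_0$ satisfies
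$$\rho^{-1/2}\psi_\Gamma\le\Phi\le\rho^{1/2}\psi_{\Gamma'}.$$
Since (3) is bounded below on $K$, (2) follows.

(iii) On the finite-dimensional space of polynomials $Q$ of degree below $k$, consider
$$\max\Big\{\max_K(\psi_\Gamma-Q),\ \max_K(Q-\psi_{\Gamma'})\Big\}.$$
This function of $Q$ is continuous, coercive and everywhere positive, so its minimum is positive. It equals half the maximum of
$$\int(\psi_\Gamma-Q)\,d\mu_0+\int(Q-\psi_{\Gamma'})\,d\mu_1$$
over pairs of nonnegative measures on $K$ with combined mass 2. These pairs form a weakly compact convex set. By Sion's minimax theorem, one pair makes the last display positive for every $Q$.

The display is affine in $Q$, so positivity forces $\int Q\,d\mu_0=\int Q\,d\mu_1$ for every $Q$. Taking $Q=1$ shows that both measures have mass one. Taking $Q=0$ gives the strict inequality. ∎

### A.3 Proof of Proposition 7

(i) A separating quadratic is a constant times $ab$. The maximum of (3) on $K$ is $\kappa(\Gamma-\Gamma^{-1})$, attained at $a+b=\kappa^{-1}$, $b=\Gamma a$. The minimum of the version for $\Gamma'$ is $(1-1/\Gamma')/\kappa$. A suitable constant exists exactly when the first number is at most the second.

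(ii) Put $u_0=1/(1+\Gamma)$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Let $z(u)$ be the affine map with $z(u_0)=1$ and $z(1)=-1$, so that $z(0)=1+2/\Gamma$. We claim that degree at most $k$ is possible for some $\Gamma',\kappa$ exactly when
$$H:=\mathsf T_{k-1}(1+2/\Gamma)>2\Gamma-1.\tag{4}$$
The formula then follows from $\mathsf T_j(\cosh x)=\cosh jx$ and $1+2x^2=\cosh(2\operatorname{arsinh}x)$.

*Necessity.* Write $\Phi(u,1-u)=(1-u)(1-p(u))$, where $\deg p\le k-1$ and $p(0)=1$. On $[u_0,1]$, separation gives $1/\Gamma'\le p\le1/\Gamma$. Chebyshev's extremal inequality states that a polynomial of degree at most $j$ bounded by one on $[-1,1]$ is at most $\mathsf T_j(z)$ at each $z>1$. After rescaling $p$, it gives
$$H\ge\frac{2(1-1/\Gamma')}{1/\Gamma-1/\Gamma'}-1>2\Gamma-1 .$$

*Sufficiency.* Assume (4), and set
$$p(u)=\frac{1+\mathsf T_{k-1}(z(u))}{1+H},\qquad F(u)=(1-u)(1-p(u)),\qquad \rho=\frac{1-2/(1+H)}{1-1/\Gamma}>1.$$
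On $[u_0,1]$ we have $0\le p\le2/(1+H)$, so $F(u)\ge\rho\,\psi_\Gamma(u,1-u)$. On $[0,u_0]$ the polynomial $p$ is convex and $p(0)=1$, so
$$F(u)\ge(1-u_0)\,\rho(1-1/\Gamma)\,u/u_0=\rho(\Gamma-1)u=\rho\,\psi_\Gamma(u,1-u).$$
Also $F(u)\le\min\{Cu,1-u\}$ on $[0,1]$. The polynomial
$$\Phi(a,b)=\rho^{-1/2}(a+b)^kF\big(a/(a+b)\big)$$
therefore separates once $\kappa^{k-1}<\rho^{1/2}$ and $\Gamma'$ is large enough.

(iii) Jackson's theorem states that a Lipschitz function on a square has polynomial approximants of degree $j$ with error $O(1/j)$. Apply it to a Lipschitz extension of (3). The gap between the two versions of (3) is at least a constant times $\Gamma'-\Gamma$ for $\Gamma'\le\Gamma+1$, which gives the upper bound.

Conversely, a separating polynomial approximates $\psi_\Gamma(u,1-u)$ on $[0,1]$ to within $\Gamma'-\Gamma$. This function is an affine function plus a nonzero multiple of $|u-u_0|$. Bernstein's theorem states that the error of approximating $|u-u_0|$ in degree $j$ is at least a constant times $1/j$. ∎

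## B Proofs of the upper bounds

### B.1 Proof of Theorem 2

Extend the sample to an infinite independent sequence, and analyze the estimator that always uses $n'$ units. It agrees with the actual estimator unless $n'>n$, an event of probability at most $e^{-n/6}$.

Write $\pi=\int_0^1\mathbb I[\pi>\theta]\,d\theta$. Symmetrization, contraction, the $C\sqrt{v/n}$ Rademacher bound for VC classes and bounded differences give, with probability at least $1-\delta/2$,
$$\sup_{\pi\in\Pi}|\hat R^{\rm nom}(\pi)-R^{\rm nom}(\pi)|\le C\sqrt{(v+\log(1/\delta))/n}.\tag{5}$$

It remains to treat the $2m$ correction terms. Fix $t$ and take $g=g_t^+$. The term for $g_t^-$ is handled identically after replacing $Y$ by $1-Y$. Write $u=u_t$ and $\varpi(dx)=f(x)(1-\tilde e_t(x))\,dx$. The corresponding term of (1) is
$$G_\Gamma(g)=\int g(x)\int_0^1\psi_\Gamma(u,1-u)\,dy\,\varpi(dx).$$

Let $\bar g_j$ and $\bar u_j(y)$ be the $\varpi$-averages of $g$ and $u(\cdot,y)$ on $A_j$. Define
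$$a_j(y)=\frac1{\omega_j}\int_{A_j}u\,d\varpi,\qquad b_j(y)=\frac1{\omega_j}\int_{A_j}(1-u)\,d\varpi,\qquad D_j(y)=\frac1{\omega_j}\int_{A_j}(g-\bar g_j)(u-\bar u_j)\,d\varpi.$$
The sum $w_j=a_j+b_j$ does not depend on $y$, and $(a_j,b_j)\in K$. Moreover,
$$\frac1{\omega_j}\int_{A_j}gu\,d\varpi=\bar g_ja_j+D_j,\qquad \frac1{\omega_j}\int_{A_j}g(1-u)\,d\varpi=\bar g_jb_j-D_j.\tag{6}$$
For a function $F$ on $K$, abbreviate
$$[F]=\sum_j\omega_j\bar g_j\int_0^1F(a_j,b_j)\,dy,\qquad D=\sum_j\omega_j\int_0^1|D_j|\,dy.$$

**Step 1: pooling within cubes.** The density of $\varpi$ lies in $[\nu/\kappa,\kappa]$. Hence every bounded $F$ on $[0,1]^d$, with $\varpi$-averages $\bar F_j$, satisfies
$$\sum_j\int_{A_j}|F-\bar F_j|\,d\varpi\le(\kappa^3/\nu)\operatorname{osc}(F).$$
Since $g$ and $u$ take values in $[0,1]$, this gives $D\le C\min\{\Delta_Y,\Delta_\pi\}$.

The function $\psi_\Gamma$ is concave and positively homogeneous, and it is $\Gamma$-Lipschitz along the direction $(1,-1)$. Jensen's inequality and (6) give the first inequality below. Replacing $u$ by $\bar u_j$ inside $G_{\Gamma'}$ gives the second:
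$$G_\Gamma(g)\le[\psi_\Gamma]+\Gamma D,\qquad [\psi_{\Gamma'}]\le G_{\Gamma'}(g)+C\Delta_Y.\tag{7}$$

**Step 2: expectations.** We have $\hat G_t^+(g)=\sum_{i,l}\phi_{il}\Xi^{il}(g)$, where $\Xi^{il}=\sum_j\xi_j^{il}$ and
$$\xi_j^{il}(g)=\omega_j\frac{i!\,l!}{\lambda_j^{i+l}}\,\hat g_j\int_0^1\mathbb I[\text{of the kept outcomes in }A_j,\ i\text{ exceed }y\text{ and }l\text{ do not}]\,dy.$$

The kept units form a Poisson process with intensity $(n\nu/2)\,\varpi(dx)\,\mathbb P(dy\mid X=x,T=t)$. Different cubes are therefore independent. The two counts in the indicator are independent Poisson variables with means $\lambda_ja_j$ and $\lambda_jb_j$. Conditioning on these counts and using (6),
$$\mathbb E\,\xi_j^{il}(g)=\omega_je^{-\lambda_jw_j}\int_0^1\Big\{\bar g_ja_j^ib_j^l+D_j\,\frac{i\,a_j^{i-1}b_j^l-l\,a_j^ib_j^{l-1}}{i+l}\Big\}dy.$$
On $K$ we have $a^ib^l\le\kappa^kab$. Also $1-e^{-\lambda_jw_j}\le\kappa n/M$. Thus
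$$\big|\mathbb E\,\Xi^{il}-[a^ib^l]\big|\le\kappa^{k+1}\frac nM[ab]+\kappa^kD,\qquad \mathbb E\,\Xi^{il}\le\kappa^k([ab]+D).\tag{8}$$

**Step 3: uniform deviations.** Fix $i,l$ and drop the superscripts. Since $\nu/M\le\omega_j\le1/M$ and $n\nu^2/(2M)\le\lambda_j\le1$,
$$0\le\xi_j(g)\le B:=CM^{k-1}/n^k.$$
We show that, for $\epsilon\in(0,1]$, with probability at least $1-\delta'$, every $\pi\in\Pi$ satisfies
$$|\Xi(g)-\mathbb E\,\Xi(g)|\le\epsilon\,\mathbb E\,\Xi(g)+\frac{3B}{\epsilon}\Big\{v\log\frac{2ekM}{v}+\log\frac2{\delta'}\Big\}.\tag{9}$$

The map $g\mapsto\Xi(g)$ is linear, so it suffices to prove (9) for indicators of level sets of $g$. Because $\pi_0$ is deterministic, these can be taken to be a fixed set intersected with the superlevel sets of $\pi(t\mid\cdot)$, or with their complements in the case of $g_t^-$. They have VC dimension at most $v$.

Let $U=\sup_g\{\Xi(g)-(1+\epsilon)\mathbb E\,\Xi(g)\}$ over these indicators. Let $\xi_j'$ come from an independent copy of the process, and let $\sigma_j$ be independent random signs. Jensen's inequality and swapping the contents of cubes between the copies give, for $\zeta>0$,
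$$\mathbb Ee^{\zeta U}\le\mathbb E\sup_g\exp\Big(\zeta\sum_j\Big\{(1+\tfrac\epsilon2)\sigma_j(\xi_j-\xi_j')-\tfrac\epsilon2(\xi_j+\xi_j')\Big\}\Big).$$

Condition on the two copies. Only cubes with at most $k$ units contribute, so at most $2kM$ points matter. By Sauer's lemma, the supremum is over at most $(2ekM/v)^v$ patterns. For each pattern, $(\xi_j-\xi_j')^2\le B(\xi_j+\xi_j')$, so the expectation over the signs is at most
$$\exp\Big(\big(\tfrac98\zeta^2B-\tfrac12\zeta\epsilon\big)\sum_j(\xi_j+\xi_j')\Big).$$
This is at most one for $\zeta=\epsilon/(3B)$, and Markov's inequality gives the upper deviation in (9).

The lower deviation follows in the same way from
$$(1-\epsilon)\xi_j'-\xi_j=(1-\tfrac\epsilon2)(\xi_j'-\xi_j)-\tfrac\epsilon2(\xi_j+\xi_j').$$
If $|\Pi|\le2^v$, we skip the level sets and use at most $2^v$ patterns.

**Step 4: absorbing the error.** Choose $\epsilon\le1$ so that $2\epsilon\kappa^{k+1}\sum|\phi_{il}|\le\eta$, and set $C_0=1/\epsilon$. Take a union bound in (9) over treatments, signs and monomials, with total failure probability $\delta/2$. Then (8) and (9) give
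$$\big|\hat G_t^+(g)-[\Phi]\big|\le\eta[ab]+CD+\varepsilon,$$
for a suitable constant in $\varepsilon$. By (2),
$$[\psi_\Gamma]+\eta[ab]\le[\Phi]\le[\psi_{\Gamma'}]-\eta[ab].$$
The terms $\eta[ab]$ cancel. Apply (7), sum over the $2m$ terms, add (5), and enlarge the constants. ∎

### B.2 Proof of Theorem 5

The lower bound is Theorem 3. For the upper bound, substitute $z=x'-x$ in the definition of $\Delta_Y$. Assumption 4 gives
$$\Delta_Y\le M(2h)^dLh^s=2^dLh^s.$$
Theorem 2 then gives $\mathcal S(\hat\pi)\le2\varepsilon+Ch^s+1/n$ on its event. The learner does not depend on $\delta$, and $\mathcal S\le2$. Integrating the tail,
$$\mathbb E\,\mathcal S(\hat\pi)_+\le C\Big\{\sqrt{v/n}+h^s+\frac{M^{k-1}}{n^k}\,v\log\frac{eM}v\Big\}.$$

Put $r=(v\log n/n^k)^{\beta_k}$. Let $M$ be the least $d$th power that is at least $\max\{C_0n,r^{-d/s}\}$, so that $h^s\le r$.

If the maximum is $r^{-d/s}$, then $\log(eM/v)\le C\log n$. The last term is at most $Cr^{1/\beta_k-(k-1)d/s}=Cr$. Otherwise $M\le Cn$, and the last term is at most $C(v/n)\log(Cn/v)\le C\sqrt{v/n}$.

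For $|\Pi|\le2^v$, repeat the argument without the logarithms. ∎

## C Proofs of the lower bounds

Throughout, $T$ is uniform and independent of $X$, and $\pi_0$ always assigns 0. Given $v$ disjoint regions, $\Pi$ consists of the $2^v$ policies that assign 1 on a union of regions and 0 elsewhere. This class has at most $2^v+2$ superlevel sets, so Assumption 3 holds for $v\ge2$.

### C.1 A moment-matching construction

Take $\mu_0,\mu_1$ from Lemma 1(iii), and write $\Psi_0=\int\psi_\Gamma\,d\mu_0$ and $\Psi_1=\int\psi_{\Gamma'}\,d\mu_1$. Define $\tau$ and $\gamma$ by
$$\tau\int(a+b)\,d\mu_0=\int a\,d\mu_0+\Big(1-\frac1m\Big)\frac{\Psi_0+\Psi_1}2,\qquad \gamma=\Big(1-\frac1m\Big)\frac{\Psi_0-\Psi_1}2>0.$$
The first moments of $\mu_0,\mu_1$ agree and $0\le\psi_\Gamma\le\psi_{\Gamma'}\le b$, so $\tau\in[0,1]$. Let
$$\rho_\Gamma(a,b)=a+(1-1/m)\psi_\Gamma(a,b)-\tau(a+b).$$
Then $|\rho_\Gamma|\le\kappa$ on $K$, and
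$$\int\rho_\Gamma\,d\mu_0=\gamma,\qquad \int\rho_{\Gamma'}\,d\mu_1=-\gamma.$$

**The distributions.** Among $M=h^{-d}$ cubes, choose $v$ disjoint regions of $J$ cubes each, and call their cubes active. In each active cube mark a slab occupying the fraction $\vartheta=1/(1+\kappa)$ of one side. Give active cube $j$ a parameter $(a_j,b_j)\in K$, and set
$$f=a_j+b_j\ \text{ on its slab},\qquad f=(1+\kappa-a_j-b_j)/\kappa\ \text{ on the rest of the cube}.$$
Set $f=1$ on inactive cubes. Every cube has probability exactly $1/M$. Assumption 2 holds because $1+\kappa-\kappa^{-1}\le\kappa^2$.

If $T=1$ and $X$ is in slab $j$, let $Y$ be Bernoulli with mean $a_j/(a_j+b_j)$. In all other cases let $Y=\tau$. The density of an observation, given that it lies in cube $j$, is then affine in $(a_j,b_j)$ with respect to a fixed measure.

A shift by $z$ changes $u_1$ only where it enters or leaves a slab. For each slab this is a set of volume at most $(2d/M)\min\{1,\|z\|_\infty/h\}$. Assumption 4 therefore holds provided that
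$$2d\,vJ/M\le Lh^s.\tag{10}$$

For any policy, let $\bar\pi_j$ be the average of $\pi(1\mid\cdot)$ on slab $j$. By (1),
$$\overline R_\Gamma(\pi)=\frac{\vartheta}{M}\sum_{j\text{ active}}\bar\pi_j\,\rho_\Gamma(a_j,b_j),\tag{11}$$
and likewise for $\Gamma'$.

**The prior.** Give the regions independent labels $\sigma_1,\dots,\sigma_v$, each Bernoulli with mean $p=\gamma/(\gamma+\kappa)$. Given the labels, draw the parameters independently, from $\mu_{\sigma_i}$ in region $i$. The policy that treats exactly the regions labeled 1 shows that
$$\mathbb E\min_{\pi\in\Pi}\overline R_{\Gamma'}(\pi)\le-p\gamma\,\vartheta vJ/M.\tag{12}$$

**What the learner can infer.** Let $E_j$ be the event that active cube $j$ is empty and that no cube of its region holds $k$ or more observations. Then
$$\mathbb P(E_j^c)\le n/M+J(n/M)^k.$$

The cube counts are independent of all parameters, and given the counts the regions are independent. On $E_j$, the likelihood of the data in each cube of the region is a polynomial of degree at most $k-1$ in that cube's parameter. Its integral is the same under $\mu_0$ and $\mu_1$. The posterior of the region's label therefore equals its prior.

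Since cube $j$ is empty, its parameter has posterior $(1-p)\mu_0+p\mu_1$. Hence, on $E_j$,
$$\mathbb E[\rho_\Gamma(a_j,b_j)\mid\text{data}]\ge(1-p)\gamma-p\kappa=0.$$
Off $E_j$, use $\rho_\Gamma\ge-\kappa$. Together with (11) and (12), this shows that every learner, with values in $\Pi$ or not, satisfies
$$\sup_P\mathbb E\,\mathcal S(\hat\pi)\ge\frac{\vartheta vJ}{M}\Big\{p\gamma-\kappa\frac nM-\kappa J\Big(\frac nM\Big)^k\Big\}.\tag{13}$$

### C.2 Proof of Theorem 3

**The second term.** Put $r=(v/n^k)^{\beta_k}\le1$, and choose a $d$th power $M\in[r^{-d/s},2^dr^{-d/s}]$. Then
$$h^s\ge r/2,\qquad r\le vM^{k-1}/n^k\le2^{dk}r.$$
Fix a constant $\alpha>0$ with $\alpha\le\min\{p\gamma/(4\kappa),\,2^{-dk},\,2^{-dk}L/(4d)\}$.

Suppose $M\ge n/\alpha$, and take $J=\lfloor\alpha(M/n)^k\rfloor\ge1$. Then
$$\alpha r/2\le vJ/M\le\alpha2^{dk}r.$$
So $vJ\le M$, and (10) holds. The bracket in (13) is at least $p\gamma/2$, which gives $\mathcal E_n(v)\ge cr$.

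If instead $M<n/\alpha$, then $r\le\alpha^{1-k}v/n\le C\sqrt{v/n}$, and the first term suffices.

**The first term.** Put $A=\min\{L,1\}/2$. Under treatment 1, let $Y=\frac12-A$ when $x_1<\frac12$ and $Y=\frac12+A$ otherwise. Under all other treatments let $Y=\frac12$. Assumption 4 holds. The outcomes are conditionally deterministic, so $\overline R_\Gamma=\overline R_{\Gamma'}=R^{\rm nom}$.

Divide each half of the cube into $v$ pieces of equal volume, and let region $i$ consist of the $i$th piece of each half. For $\sigma\in\{-1,1\}^v$, set $f=1+\sigma_i\epsilon$ on the left piece of region $i$ and $f=1-\sigma_i\epsilon$ on its right piece, where
$$\epsilon=\tfrac13(1-\kappa^{-1})\sqrt{v/n}.$$
Assumption 2 holds. Treating region $i$ contributes $-A\epsilon\sigma_i/v$ to the regret, so each wrong decision adds $A\epsilon/v$ to the shortfall.

Changing one sign gives a Kullback–Leibler divergence between the sample laws of
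$$\frac nv\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}{v}\le\frac13.$$
By Pinsker's inequality their total variation distance is below $1/2$. Under uniform $\sigma$, each decision is therefore wrong with probability at least $1/4$. This gives $\mathcal E_n(v)\ge A\epsilon/4$.

The larger of the two bounds is at least half their sum. ∎

### C.3 Proof of Corollary 4

Use Section C.1 with $k=2$ and a single region containing all $J=M$ cubes. Condition (10) is no longer needed. For $M$ large enough relative to $n^2$, (13) is at least $\vartheta p\gamma/2$, which does not depend on $n$. ∎

### C.4 Proof of Proposition 6

Let $f=1$ and $\gamma=(1-1/m)(1-1/\Gamma)/2$. Choose a $d$th power $M\in[2n/\gamma,2^{d+1}n/\gamma]$. Declare $J=\lfloor\alpha Mh^s\rfloor$ cubes active, where $\alpha=\min\{1,L/(2d)\}$. Since $s<d$, we have $J/M\ge cn^{-s/d}$ for large $n$.

In active cube $j$, let the outcome under treatment 1 be a constant $y_j$, with the $y_j$ drawn independently and uniformly from $\{0,1\}$. Let every other outcome equal $\frac12+\gamma$. Assumption 4 holds by the argument leading to (10).

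The outcomes are conditionally deterministic, so the policy that always assigns 1 has
$$\mathbb E\,\overline R_{\Gamma'}=-\gamma J/M.$$

If an active cube contains no observation, its $y_j$ is still uniform given the data. For every real $q$,
$$\tfrac12\ell(1-q)+\tfrac12\ell(-q)\ge\tfrac12(1-1/\Gamma).$$
The cube's posterior expected contribution to $\overline R_\Gamma(\hat\pi;\hat q)$ is therefore nonnegative: the penalty offsets the expected nominal gain $\gamma$.

Any other active cube contributes at least $-1/M$, and inactive cubes contribute nonnegative amounts. A cube is occupied with probability at most $n/M\le\gamma/2$. The expected difference in the proposition is thus at least
$$\frac JM\Big(\gamma-\frac nM\Big)\ge cn^{-s/d}.\qquad∎$$
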